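\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\re}{Re}

\title{Attainable decay rates for the spatial oscillations of an elastic system model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear model of a nonuniform Euler--Bernoulli beam with a tip body, controlled by the accelerations of its turning and raising angles. Zuyev found a feedback that makes this model Lyapunov stable. We assume that the density is absolutely continuous, the stiffness is of class $C^2$, the platform radius is positive, and every mode is actuated, which holds for generic parameters. Then Zuyev's feedback gives classical solutions the exact decay rates $t^{-1}$ (turning) and $t^{-1/2}$ (raising). Adding one explicit integral term with a small gain makes the turning motion exponentially stable, and gives the raising motion any rate $t^{-a}$ with $2\le a<4$. For the raising motion, a nonincreasing rate $r(t)$ is attainable by a relatively bounded linear feedback if and only if $\int_1^\infty t^{-3}r(t)^{-1/2}dt<\infty$. No linear control law that keeps this motion Lyapunov stable in the energy space does better than $t^{-4}$.
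\end{abstract}

\section{Introduction}

A flexible manipulator driven only at its base has infinitely many vibration modes, and the actuator acts more and more weakly on the high ones. For a spatial model with one link and a payload, Zuyev~\cite{Z} constructed a Lyapunov functional and a feedback ensuring non-asymptotic stability. Precompactness and convergence of the trajectories were left open there.

More is now known for related models. Kalosha and Zuyev~\cite{KZ} proved precompactness and asymptotic stability for a simply supported beam with an attached mass. Chill et al.~\cite{CPSST} derived polynomial decay under collocated damping from observability estimates. For beams damped through a tip body, see~\cite{FP,Zhou}. Bounded feedback cannot stabilize such oscillators exponentially when the scalar input is bounded; see~\cite{Gibson} and~\cite[Proposition~2.1]{ZT}. Spectrum assignment with a scalar input, including unbounded cases, is treated in~\cite{Sun,LT,XS}. Fredholm transformations give rapid stabilization by unbounded feedback laws defined through modal expansions~\cite{GHXZ,HL}. Strain feedback~\cite{LGM} also damps a rotating arm. However, it ties the hub velocity to a boundary strain, which is not bounded by the energy norm.

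The aim of this paper is to find how fast the model of~\cite{Z} can be made to decay while remaining Lyapunov stable in its energy space. Under the assumptions listed in the abstract, we obtain the following rates for the norm of the state. The polynomial ones refer to classical solutions and are sharp.

\begin{center}
\begin{tabular}{l|c|c}
control & turning & raising\\ \hline
feedback of~\cite{Z} & $t^{-1}$ & $t^{-1/2}$\\
feedback~(\ref{Fmu}), small gain, $2\le\theta<5/2$ & exponential & $t^{-2/(3-\theta)}$\\
suitable relatively bounded feedback & any $e^{-\sigma t}$ & criterion~(\ref{crit})
\end{tabular}
\end{center}

The first row answers the question left in~\cite{Z}; it is in the spirit of~\cite{KZ,CPSST}. The arbitrary exponential rate is a counterpart of the results in~\cite{GHXZ,HL}. Our main contributions are the explicit feedback~(\ref{Fmu}), whose formula uses no spectral data, the criterion~(\ref{crit}), and the lower bound $t^{-4}$ for all Lyapunov stable linear control laws in the raising motion. We know of no earlier versions of these three results. The Lyapunov functional is taken from~\cite{Z}, and the use of quadratically close eigenvectors follows~\cite{LT,XS,Guo}.

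\section{Equations of Motion}

The beam has length $l$ and is clamped to a hub on a platform of radius $R$. It is linearized about an equilibrium with raising angle $\varphi_R^0$ and static deflection $z_0(x)$, where $z_0(0)=0$. As shown in~\cite{Z}, one may take the angular accelerations as controls instead of the torques. The equations then split into two systems of the form
\begin{equation}\label{pde}
\begin{gathered}
\ddot\eta+\frac1\rho(c\eta'')''=\gamma\phi+\psi u,\qquad \ddot\phi=u,\qquad \eta|_{x=0}=\eta'|_{x=0}=0,\\
\ddot\eta=\frac1m(c\eta'')'+\gamma\phi+\psi u,\qquad
\ddot\eta'=-\frac cJ\eta''+\psi'u\qquad\text{at }x=l.
\end{gathered}
\end{equation}
Here $\eta(x,t)$ and $\phi(t)$ are the deviations of the deflection and of the angle from the equilibrium. Dots stand for $\partial_t$ and primes for $\partial_x$. The function $\rho$ is the linear density, $c$ is the bending stiffness, and $m$ and $J$ are the mass and a moment of inertia of the payload. With $g$ denoting gravity, the two systems correspond to
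\begin{align}
\text{turning:}\quad&c=c_z,\ J=J_3,\ \gamma=0,\ \psi=x\cos\varphi_R^0-z_0\sin\varphi_R^0-R;\label{turn}\\
\text{raising:}\quad&c=c_y,\ J=J_2,\ \gamma=g\sin\varphi_R^0,\ \psi=-x.\label{raise}
\end{align}

Throughout the paper, $m,J>0$, $\gamma\in\mathbb R$, $c,\psi\in C^2[0,l]$ and $c>0$, as in~\cite{Z}. We also assume that $\rho$ is positive and absolutely continuous on $[0,l]$. We distinguish two cases:
\begin{itemize}
\item[(T)] $\psi(0)\ne0$, and we put $s=\operatorname{sign}\psi(0)$;
\item[(R)] $\psi(0)=0\ne\psi'(0)$, and we put $s=\operatorname{sign}\psi'(0)$.
\end{itemize}
The turning motion with $R>0$ belongs to case (T), and the raising motion to case (R).

\section{Main Results}

Let $W=\{\eta\in H^2(0,l):\eta(0)=\eta'(0)=0\}$. The energy space is $X=W\times L_2(0,l)\times\mathbb R^4$, with elements $\xi=(\eta,\zeta,\phi,\omega,p,q)$ and the norm
$$
\|\xi\|^2=\int_0^l({\eta''}^2+\zeta^2)\,dx+\phi^2+\omega^2+p^2+q^2.
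$$
System~(\ref{pde}) takes the form
\begin{equation}\label{sys}
\dot\xi=A\xi+Bu,
\end{equation}
where $B=(0,\psi,0,1,\psi(l),\psi'(l))$ and
$$
A\xi=\Bigl(\zeta,\ \gamma\phi-\frac1\rho(c\eta'')'',\ \omega,\ 0,\ \gamma\phi+\frac1m(c\eta'')'(l),\ -\frac1J(c\eta'')(l)\Bigr),
$$
$$
D(A)=\{\xi\in X:\ \eta\in H^4(0,l),\ \zeta\in W,\ p=\zeta(l),\ q=\zeta'(l)\}.
$$

By a \emph{feedback} we mean a real linear functional $F$ on $D(A)$ that is continuous in the graph norm $\|\xi\|_1=\|\xi\|+\|A\xi\|$. We put $A_F=A+BF$ with $D(A_F)=D(A)$. The feedback is \emph{stabilizing} if $A_F$ generates a $C_0$ semigroup and $e^{tA_F}\xi_0\to0$ for every $\xi_0\in X$. This implies Lyapunov stability, by the uniform boundedness principle. The decay rate of classical solutions is
$$
r_F(t)=\sup\{\|e^{tA_F}\xi_0\|:\ \|\xi_0\|_1\le1\}.
$$
The feedback of~\cite{Z} is
\begin{multline}\label{F0}
F_0\xi=-\frac1\beta\Bigl\{k\omega+\Bigl(\alpha-\gamma\int_0^l\rho\psi\,dx-\gamma m\psi(l)\Bigr)\phi+\int_0^lc\eta''\psi''dx\\
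+\bigl(c\eta''\psi'-(c\eta'')'\psi\bigr)\big|_{x=0}-\gamma\Bigl(\int_0^l\rho\eta\,dx+m\eta(l)\Bigr)\Bigr\}.
\end{multline}
We modify it as follows:
\begin{equation}\label{Fmu}
F_\mu\xi=F_0\xi-\mu s\int_0^l\frac{\zeta(x)}{x^\theta}\,dx,\qquad 2\le\theta<\frac52.
\end{equation}
This is again a feedback, since $|\zeta(x)|\le x^{3/2}\|\zeta''\|_{L_2}$ for $\zeta\in W$.

From now on the spaces are complexified. The letter $C$ denotes positive constants, and $f\asymp\tilde f$ means $C^{-1}\tilde f\le f\le C\tilde f$ for large values of the argument. Let $H=L_2(0,l)\times\mathbb C^2$ have the inner product $(\cdot,\cdot)$ with
$$
\|(\zeta,p,q)\|_H^2=\int_0^l\rho|\zeta|^2dx+m|p|^2+J|q|^2.
$$
We identify $f\in H^2(0,l)$ with $(f,f(l),f'(l))\in H$. Then $W$ is densely and compactly embedded in $H$. The form $\int_0^lc|\eta''|^2dx$ on $W$ defines a positive self-adjoint operator with compact inverse,
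$$
K\eta=\Bigl(\frac1\rho(c\eta'')'',\,-\frac1m(c\eta'')'(l),\,\frac1J(c\eta'')(l)\Bigr),\qquad D(K)=W\cap H^4(0,l).
$$
For real $f\in H^2(0,l)$, integration by parts gives
\begin{equation}\label{green}
(K\eta,f)=\int_0^lc\eta''f''dx+\bigl(c\eta''f'-(c\eta'')'f\bigr)\big|_{x=0}.
\end{equation}
Let $\{e_n\}_{n\ge1}$ be a real orthonormal basis of $H$ with $Ke_n=\nu_n^2e_n$ and $0<\nu_1\le\nu_2\le\dots$. Put
$$
h=K^{-1}1,\qquad \chi=\psi-\gamma h,\qquad b_n=(\chi,e_n).
$$
We say that every mode is actuated if
\begin{equation}\label{N}
b_n\ne0\quad\text{for all }n.
\end{equation}
This condition is checked for~(\ref{turn}) and~(\ref{raise}) in Remark~1.

\begin{theorem}\label{t1}
Let $k>0$, $\beta>0$ and $\alpha>\gamma^2(h,1)$.
\begin{itemize}
\item[\rm(a)] The operator $A_{F_0}$ generates a bounded $C_0$ semigroup, and all its semitrajectories are precompact. If~(\ref{N}) holds, then $F_0$ is stabilizing. Otherwise no feedback is stabilizing.
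\item[\rm(b)] If~(\ref{N}) holds, then $r_{F_0}(t)\asymp t^{-1}$ in case {\rm(T)} and $r_{F_0}(t)\asymp t^{-1/2}$ in case {\rm(R)}.
\item[\rm(c)] Assume~(\ref{N}) and either {\rm(T)} or {\rm(R)}, and fix $\theta\in[2,5/2)$. There is $\mu_0>0$ such that, for each $\mu\in(0,\mu_0)$, the feedback $F_\mu$ is stabilizing and
\begin{align*}
&\|e^{tA_{F_\mu}}\|\le Ce^{-\sigma t}\ \text{ for some }\sigma>0&&\text{in case {\rm(T)}},\\
&r_{F_\mu}(t)\asymp t^{-2/(3-\theta)}&&\text{in case {\rm(R)}}.
\end{align*}
\end{itemize}
\end{theorem}

\begin{theorem}\label{t2}
Assume~(\ref{N}).
\begin{itemize}
\item[\rm(a)] In case {\rm(T)}, for every $\sigma>0$ there is a stabilizing feedback $F$ with $\|e^{tA_F}\|\le Ce^{-\sigma t}$.
\item[\rm(b)] In case {\rm(R)}, let $r:[1,\infty)\to(0,\infty)$ be nonincreasing. A stabilizing feedback with $r_F(t)=O(r(t))$ exists if and only if
\begin{equation}\label{crit}
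\int_1^\infty\frac{dt}{t^3\sqrt{r(t)}}<\infty.
\end{equation}
\item[\rm(c)] In case {\rm(R)}, let $S(t)$, $t\ge0$, be linear operators on $X$ with $\sup_t\|S(t)\|<\infty$. Suppose that, for each $\xi_0\in D(A)$, the function $S(t)\xi_0$ is the mild solution of~(\ref{sys}) with initial state $\xi_0$ and some locally integrable control. Then
$$
\sup_{\|\xi_0\|_1\le1}\|S(t)\xi_0\|\ge C^{-1}t^{-4},\qquad t\ge1.
$$
\end{itemize}
\end{theorem}

For example, in case (R) a feedback can achieve $O(t^{-4}\log^at)$ exactly when $a>2$. Part (c) requires no semigroup property, so it also covers time-varying, dynamic and delayed linear controllers.

The proofs use two lemmas. The first describes the modes near the clamped end. Put $M_n=(ce_n'')(0)$, $Q_n=(ce_n'')'(0)$, $\tau(x)=\int_0^x(\rho/c)^{1/4}dx$ and $L=\tau(l)$.

\begin{lemma}\label{l1}
The eigenvalues of $K$ are simple, and $M_nQ_n<0$ for all $n$. Choose the sign of $e_n$ so that $M_n>0$. Then, for some integer $n_0$ and every $\theta\in(1,3)$,
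$$
\sqrt{\nu_n}=\frac\pi L\Bigl(n+n_0+\frac12\Bigr)+o(1),
$$
$$
M_n\asymp n^2,\qquad -Q_n\asymp n^3,\qquad\int_0^l\frac{e_n(x)}{x^\theta}\,dx\asymp n^{\theta-1}.
$$
\end{lemma}

{\em Proof.} With $\nu=\varkappa^2$, the eigenvalue problem is
\begin{equation}\label{eig}
\begin{gathered}
(ce'')''=\varkappa^4\rho e,\qquad e(0)=e'(0)=0,\\
(ce'')'(l)=-m\varkappa^4e(l),\qquad(ce'')(l)=J\varkappa^4e'(l).
\end{gathered}
\end{equation}
We first use the positivity argument of Leighton and Nehary~\cite{LN}. Suppose that an eigenfunction has $(ce'')(0)\ge0$ and $(ce'')'(0)\ge0$. These numbers are not both zero. The derivative of each component of $(e,e',ce'',(ce'')')$ is a positive multiple of the cyclically next one. By Picard iteration, all four components are positive at $x=l$, which contradicts~(\ref{eig}). The same applies to $-e$, so $M_nQ_n<0$. A multiple eigenvalue would have an eigenfunction with $e''(0)=0$. Hence all eigenvalues are simple.

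For the asymptotics we use the classical Birkhoff--Levinson method. Put $w=(c^2{\tau'}^6)^{-1/4}$ and
$$
Y=\frac1w\Bigl(e,\ \frac{e'}{\varkappa\tau'},\ \frac{e''}{(\varkappa\tau')^2},\ \frac{(ce'')'}{c(\varkappa\tau')^3}\Bigr).
$$
The differential equation becomes $dY/d\tau=(\varkappa P+D)Y$, where $PY=(Y_2,Y_3,Y_4,Y_1)$. The matrix $D(\tau)$ is diagonal, integrable and independent of $\varkappa$. Its trace is $-\frac d{d\tau}\log(w^4c^2{\tau'}^6)=0$. We work in the basis $v_\varepsilon=(1,\varepsilon,\varepsilon^2,\varepsilon^3)$, $\varepsilon^4=1$. In this basis $P=\operatorname{diag}(\varepsilon)$, and every diagonal entry of $D$ equals $\frac14\operatorname{tr}D=0$.

Let $\varkappa$ range over the complex disc $|\varkappa-\varkappa_*|\le2/L$, where $\varkappa_*$ is a large positive zero of $\cos\varkappa L$. Given a small $\delta>0$, choose a $C^1$ matrix $D^\delta$ with zero diagonal such that $\|D-D^\delta\|_{L_1}<\delta$. Let $\Omega$ be the matrix with zero diagonal that solves $\Omega P-P\Omega=D^\delta$. The substitution $Y=(I+\Omega/\varkappa)Z$ gives $dZ/d\tau=(\varkappa P+\tilde D)Z$, where $\|\tilde D\|_{L_1}\le2\delta$ for large $\varkappa_*$. We seek $Z=e^{\varepsilon\varkappa\tau}\tilde Z$ from the equations
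$$
\tilde Z_{\varepsilon'}(\tau)=\delta_{\varepsilon\varepsilon'}+\int_{\tau_{\varepsilon'}}^\tau e^{(\varepsilon'-\varepsilon)\varkappa(\tau-y)}(\tilde D\tilde Z)_{\varepsilon'}(y)\,dy.
$$
Here $\delta_{\varepsilon\varepsilon'}$ is the Kronecker symbol, $\tau_{\varepsilon'}=0$ if $\re\varepsilon'\le\re\varepsilon$, and $\tau_{\varepsilon'}=L$ otherwise. The exponentials are uniformly bounded, so the integral operator has norm $O(\delta)$ in $C[0,L]$, and the Neumann series converges. Let $\delta\to0$ slowly as $\varkappa_*\to\infty$. We obtain a fundamental system $e^{\varepsilon\varkappa\tau}(v_\varepsilon+o(1))$ that is analytic in $\varkappa$ on each disc, with remainders uniform in $\tau$ and $\varkappa$.

Thus the general solution has
$$
Y_1=C_1e^{-\varkappa\tau}+C_2\cos\varkappa\tau+C_3\sin\varkappa\tau+C_4e^{-\varkappa(L-\tau)}+o(\max|C_j|).
$$
The components $Y_2,Y_3,Y_4$ are obtained by applying $\varkappa^{-1}d/d\tau$ repeatedly to the main part, with remainders of the same order. The boundary conditions read
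$$
Y_1(0)=Y_2(0)=0,\qquad Y_1(L)=O(\varkappa^{-1})Y_4(L),\qquad Y_2(L)=O(\varkappa^{-3})Y_3(L).
$$
They form a linear system for $C_1,\dots,C_4$ with the analytic matrix
$$
\begin{pmatrix}1&1&0&0\\-1&0&1&0\\0&\cos\varkappa L&\sin\varkappa L&1\\0&-\sin\varkappa L&\cos\varkappa L&1\end{pmatrix}+o(1).
$$
Up to sign, its determinant is $2\cos\varkappa L+o(1)$. By Rouch\'e's theorem it has exactly one zero in each distant disc, at distance $o(1)$ from the center. This zero is real, because its fourth power is an eigenvalue of $K$. The discs cover a half-line, so the formula for $\varkappa_n=\sqrt{\nu_n}$ follows.

At $\varkappa_n$, the vector $(C_j)$ is proportional to $(1,-1,1,\pm1)+o(1)$. We have $\rho w^2dx=d\tau$, and the boundary conditions show that the tip terms in $\|e_n\|_H^2$ are negligible. Hence
$$
e_n=L^{-1/2}w\bigl(\Theta(\varkappa_n\tau)\pm e^{-\varkappa_n(L-\tau)}+o(1)\bigr),\qquad\Theta(y)=e^{-y}-\cos y+\sin y,
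$$
with the corresponding formulas for $Y_2,Y_3,Y_4$. Since $\Theta''(0)=2$ and $\Theta'''(0)=-2$, we obtain the estimates of $M_n$ and $Q_n$.

We also obtain $|e_n|\le C$ and $|e_n''|\le C\varkappa_n^2$, so that $|e_n(y/\varkappa_n)|\le C\min(1,y^2)$. By dominated convergence,
$$
\varkappa_n^{1-\theta}\int_0^l\frac{e_n(x)}{x^\theta}\,dx\to L^{-1/2}w(0)\,\tau'(0)^{\theta-1}\int_0^\infty\frac{\Theta(y)}{y^\theta}\,dy.
$$
Finally, $y^{-\theta}=\Gamma(\theta)^{-1}\int_0^\infty\lambda^{\theta-1}e^{-\lambda y}d\lambda$, and Fubini's theorem gives
$$
\int_0^\infty\frac{\Theta(y)}{y^\theta}\,dy=\frac1{\Gamma(\theta)}\int_0^\infty\frac{2\lambda^{\theta-1}\,d\lambda}{(\lambda+1)(\lambda^2+1)}>0.\qquad\square
$$

The functions $e_n''/\nu_n$ are orthonormal with the weight $c$, so $\int_0^lce_n''\chi''dx=o(n^2)$. Since $h\in W$, formula~(\ref{green}) gives $\nu_n^2b_n=-Q_n\psi(0)+M_n\psi'(0)+o(n^2)$. Therefore
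\begin{equation}\label{bn}
b_n=O(n^{-1})\ \text{always},\qquad sb_n\asymp n^{-1}\ \text{in (T)},\qquad sb_n\asymp n^{-2}\ \text{in (R)}.
\end{equation}

We now pass to modal coordinates. Let $n$ range over $\mathbb Z\setminus\{0\}$, with $\nu_{-n}=-\nu_n$, $e_{-n}=e_n$ and $b_{-n}=b_n$. For $\xi\in X$, put
$$
\tilde\eta=\eta-\gamma\phi h,\qquad\tilde v=(\zeta,p,q)-\gamma\omega h,\qquad a_n=(\tilde v,e_n)+i\nu_n(\tilde\eta,e_n).
$$
System~(\ref{sys}) gives $\dot{\tilde\eta}=\tilde v$ and $\dot{\tilde v}=-K\tilde\eta+\chi u$. It is therefore equivalent to
\begin{equation}\label{modal}
\dot\phi=\omega,\qquad\dot\omega=u,\qquad\dot a_n=i\nu_na_n+b_nu.
\end{equation}
The map $\xi\mapsto(\phi,\omega,(a_n))$ is an isomorphism of $X$ onto $\mathbb C^2\times\ell^2$, and we use the equivalent norm of the latter space. The norm $\|\xi\|_1$ is equivalent to the norm of $(\phi,\omega,(n^2a_n))$.

Let $E_n$ be the coordinate vector corresponding to $a_n$. It has $\phi=\omega=0$, $\eta=e_n/(2i\nu_n)$ and $\zeta=e_n/2$. For every feedback $F$, the numbers $f_n=FE_n$ satisfy
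\begin{equation}\label{fn}
\sum n^{-4}|f_n|^2<\infty.
\end{equation}
By Lemma~\ref{l1}, there is $d>0$ such that
\begin{equation}\label{gap}
|\nu_n-\nu_j|\ge4d\,|n-j|\,(|n|+|j|).
\end{equation}
In particular, the discs $D_n=\{\lambda:|\lambda-i\nu_n|\le d|n|\}$ are disjoint. Put
$$
U(\lambda)=(\lambda-A)^{-1}B=\Bigl(\frac1{\lambda^2},\ \frac1\lambda,\ \Bigl(\frac{b_j}{\lambda-i\nu_j}\Bigr)_j\Bigr),
$$
and let $U_n(\lambda)$ be the same vector with the coordinate $a_n$ replaced by zero.

\begin{lemma}\label{l2}
Let $F$ be any feedback.
\begin{itemize}
\item[\rm(i)] The operator $A_F$ has compact resolvent, and its graph norm is equivalent to $\|\cdot\|_1$. For large $|n|$, the disc $D_n$ contains exactly one eigenvalue $\lambda_n$, and the remaining eigenvalues lie in a bounded set. The eigenvalue $\lambda_n$ and an eigenvector $\Phi_n$ are given by
\begin{equation}\label{lam}
\lambda_n=i\nu_n+b_nu_n,\qquad\Phi_n=E_n+u_nU_n(\lambda_n),\qquad u_n=(1+o(1))f_n.
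\end{equation}
Moreover, $\sum\|\Phi_n-E_n\|^2<\infty$.
\item[\rm(ii)] For large $N$, the operator $A_F$ splits along a direct sum $X=X^0\oplus X^1$. The space $X^1$ has the Riesz basis $\{\Phi_n\}_{|n|>N}$, in which $A_F$ is diagonal. The space $X^0\subset D(A)$ is finite dimensional, and no $\lambda_n$ with $|n|>N$ is an eigenvalue of $A_F|_{X^0}$.
\item[\rm(iii)] Let $G$ be another feedback, and let $\mu$ range over a compact interval. For the family $F+\mu G$, the threshold for $|n|$, the bounded set and the remainder in {\rm(i)} are uniform in $\mu$. Also, uniformly in $\mu$,
\begin{equation}\label{der}
\frac{d\lambda_n}{d\mu}=(1+o(1))\,b_n\,G\Phi_n,\qquad G\Phi_n=GE_n+o(1)\,u_n.
\end{equation}
\end{itemize}
\end{lemma}

{\em Proof.} (i) Let $|\lambda|\ge1$, and let $i\nu_n$ be nearest to $\lambda$ among the points $i\nu_j$. This is the case if $\lambda\in D_n$. Then $|\lambda-i\nu_j|\ge|\nu_n-\nu_j|/2$, so~(\ref{bn}) and~(\ref{gap}) give
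$$
\|U_n(\lambda)\|_1^2\le C+C\sum_{j\ne n}\frac{j^2}{(n-j)^2(|n|+|j|)^2}\le C.
$$
If $\lambda\notin D_n$, the omitted term also has bounded graph norm, so $\|U(\lambda)\|_1\le C$. If $\lambda\in D_n$, then
\begin{equation}\label{Un}
\|U_n(\lambda)\|^2\le\frac C{n^4}+\frac C{n^2}\sum_{j\ne n}\frac1{j^2(n-j)^2}\le\frac C{n^4}.
\end{equation}
Each coordinate of $U$ and $U_n$ tends to zero as $\lambda\to\infty$. Together with the bounds in the graph norm, this gives weak convergence to zero in $D(A)$. Hence
\begin{equation}\label{weak}
FU(\lambda)\to0\quad\bigl(\lambda\to\infty,\ \lambda\notin\textstyle\bigcup_nD_n\bigr),\qquad\displaystyle\sup_{D_n}|FU_n|\to0\quad(|n|\to\infty).
\end{equation}
For large $\lambda$ outside the discs, we obtain the compact resolvent
$$
(\lambda-A_F)^{-1}=\Bigl(I+\frac{U(\lambda)F}{1-FU(\lambda)}\Bigr)(\lambda-A)^{-1}.
$$
Thus $A_F$ is closed, and the graph norms are equivalent by the closed graph theorem.

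Let $\lambda\in D_n$ with $|n|$ large, and put $\Delta_n=1-FU_n$. With $u=F\xi$, the equation $A_F\xi=\lambda\xi$ is equivalent to
$$
\xi=a_nE_n+uU_n(\lambda),\qquad(\lambda-i\nu_n)a_n=b_nu,\qquad\Delta_n(\lambda)u=f_na_n.
$$
It has a nonzero solution if and only if
\begin{equation}\label{char}
(\lambda-i\nu_n)\Delta_n(\lambda)-b_nf_n=0.
\end{equation}
Here $\Delta_n\to1$ uniformly, and $b_nf_n=o(|n|)$ by~(\ref{bn}) and~(\ref{fn}). By Rouch\'e's theorem, (\ref{char}) has exactly one root in $D_n$, and this root is simple. Taking $a_n=1$ and $u_n=f_n/\Delta_n(\lambda_n)$ gives~(\ref{lam}). The series $\sum\|\Phi_n-E_n\|^2$ converges by~(\ref{fn}) and~(\ref{Un}).

(ii) Choose $N_0$ with $\sum_{|n|>N_0}\|\Phi_n-E_n\|^2<1$. Let $X_0$ be the subspace where $a_n=0$ for all $|n|>N_0$. Define $T$ by $T=I$ on $X_0$ and $TE_n=\Phi_n$ for $|n|>N_0$. Then $\|T-I\|<1$, so $T$ is invertible. The closed operator $T^{-1}A_FT$ extends a triangular operator
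$$
(\xi^0,(a_n))\mapsto\bigl(A^0\xi^0,(\lambda_na_n+\ell_n\xi^0)\bigr),\qquad\xi^0\in X_0,\quad\sum_{|n|>N_0}|\lambda_na_n|^2<\infty,
$$
where $A^0$ is a matrix and the functionals $\ell_n$ satisfy $\sum\|\ell_n\|^2<\infty$. Large positive numbers belong to the resolvent sets of both operators, so the operators coincide.

Take $N\ge N_0$ so large that $|\lambda_n|>\|A^0\|+1$ for $|n|>N$. For these $n$, replace $a_n$ by $a_n+\ell_n(\lambda_n-A^0)^{-1}\xi^0$. This bounded invertible substitution removes the terms $\ell_n\xi^0$ with $|n|>N$. The remaining finite block has the eigenvalues of $A^0$ and the $\lambda_n$ with $N_0<|n|\le N$. This proves (ii).

(iii) Uniformity follows by applying~(\ref{fn}) and~(\ref{weak}) to $F$ and $G$ separately. At $\lambda=\lambda_n$, the $\mu$-derivative of the left side of~(\ref{char}) is
$$
-(\lambda_n-i\nu_n)GU_n(\lambda_n)-b_nGE_n=-b_nG\Phi_n.
$$
Its $\lambda$-derivative is $1+o(1)$, by Cauchy's estimate for $\Delta_n-1$ on $D_n$ and because $\lambda_n-i\nu_n=o(|n|)$. The implicit function theorem and~(\ref{weak}) give~(\ref{der}). $\square$

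\medskip
By part (ii), $F$ is stabilizing if and only if all eigenvalues of $A_F$ have negative real parts. Since $|\lambda_n|\asymp n^2$, we then have, for some $\delta>0$,
\begin{equation}\label{rate}
C^{-1}\sup_{|n|>N}\frac{e^{t\re\lambda_n}}{n^2}\le r_F(t)\le Ce^{-\delta t}+C\sup_{|n|>N}\frac{e^{t\re\lambda_n}}{n^2}.
\end{equation}
In particular, for a stabilizing feedback and $a>0$,
\begin{equation}\label{power}
-\re\lambda_n\asymp|n|^{-a}\quad\Longrightarrow\quad r_F(t)\asymp t^{-2/a}.
\end{equation}
Part (ii) also gives $\|e^{tA_F}\|\le Ce^{-\sigma t}$ whenever the supremum of the real parts of the eigenvalues is less than $-\sigma$.

\medskip
{\em Proof of Theorem~\ref{t1}.} (a) Put $\alpha_0=\alpha-\gamma^2(h,1)>0$. By~(\ref{green}) and $Kh=1$, formula~(\ref{F0}) can be written as
\begin{equation}\label{F0new}
F_0\xi=-\beta^{-1}\{k\omega+\alpha_0\phi+(K\tilde\eta,\chi)\}.
\end{equation}
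In the same variables, the Lyapunov functional of~\cite{Z} is
$$
2V(\xi)=\|\xi\|_V^2=\alpha_0|\phi|^2+\beta|\omega|^2+\|\tilde v-\omega\chi\|_H^2+\int_0^lc|\tilde\eta''|^2dx.
$$
It defines an equivalent Hilbert norm on $X$. The derivative of $\tilde v-\omega\chi$ along~(\ref{sys}) is $-K\tilde\eta$. Hence $\dot V=\re\bigl[\bar\omega\{\beta u+\alpha_0\phi+(K\tilde\eta,\chi)\}\bigr]$, and so
\begin{equation}\label{diss}
\re\langle A_{F_0}\xi,\xi\rangle_V=-k|\omega|^2,\qquad\xi\in D(A).
\end{equation}
By Lemma~\ref{l2}, the operator $\lambda-A_{F_0}$ is onto for large $\lambda>0$. The Lumer--Phillips theorem shows that $A_{F_0}$ generates a contraction semigroup for $\|\cdot\|_V$.

Let $A_{F_0}\xi=\lambda\xi$ with $\re\lambda=0$ and $\xi\ne0$. By~(\ref{diss}), $\omega=0$. Hence $F_0\xi=\lambda\omega=0$ and $A\xi=\lambda\xi$. If $\lambda=0$, then all $a_n$ vanish, and~(\ref{F0new}) gives $\phi=0$, a contradiction. So $\xi$ is a multiple of some $E_n$. By~(\ref{F0new}),
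\begin{equation}\label{f0}
F_0E_n=\frac{i\nu_nb_n}{2\beta},
\end{equation}
and therefore $b_n=0$. Imaginary eigenvalues have no Jordan chains, because the semigroup is bounded. Lemma~\ref{l2}(ii) and dominated convergence now show that every solution satisfies
$$
\Bigl\|\xi(t)-\sum_{n:\,b_n=0}c_ne^{i\nu_nt}E_n\Bigr\|\to0\qquad(t\to\infty)
$$
for some $(c_n)\in\ell^2$. The sum has precompact range, so the semitrajectory is precompact. Under~(\ref{N}) the sum is empty. If some $b_n=0$, then $|a_n(t)|$ is constant for every feedback, by~(\ref{modal}).

(b) The $\omega$-coordinate of $\Phi_n$ is $u_n/\lambda_n$, and $\|\Phi_n\|_V\asymp1$. By~(\ref{lam}), (\ref{diss}) and~(\ref{f0}),
\begin{equation}\label{re0}
-\re\lambda_n=\frac{k|u_n|^2}{|\lambda_n|^2\|\Phi_n\|_V^2}\asymp b_n^2.
\end{equation}
It remains to apply~(\ref{bn}) and~(\ref{power}).

(c) Write $F_\mu=F_0+\mu G$ with $0\le\mu\le1$, and put
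$$
g_n=GE_n=-\frac s2\int_0^l\frac{e_n(x)}{x^\theta}\,dx.
$$
By Lemma~\ref{l1} and~(\ref{bn}), $|g_n|\asymp|n|^{\theta-1}$ and
$$
-b_ng_n\asymp|n|^{\theta-2}\ \text{ in case (T)},\qquad-b_ng_n\asymp|n|^{\theta-3}\ \text{ in case (R)}.
$$
Since $F_0E_n=O(|n|)$ and $\theta\ge2$, we have $u_n=O(|g_n|)$ uniformly in $\mu$. Thus~(\ref{der}) gives $d\lambda_n/d\mu=(1+o(1))b_ng_n$. After integration,
\begin{equation}\label{remu}
\re\lambda_n(\mu)=\re\lambda_n(0)+(1+o(1))\,\mu b_ng_n,
\end{equation}
uniformly in $\mu$. Hence $\re\lambda_n(\mu)<0$ for $|n|>N$, with $N$ independent of $\mu$.

The other eigenvalues lie in a disc $|\lambda|\le\Lambda$ that does not depend on $\mu$. By (a), the compact set $\{|\lambda|\le\Lambda,\ \re\lambda\ge0\}$ lies in the resolvent set of $A_{F_0}$. The function $G(\lambda-A_{F_0})^{-1}B$ is continuous, hence bounded, on this set. An eigenvalue of $A_{F_\mu}$ in this set would satisfy $\mu G(\lambda-A_{F_0})^{-1}B=1$, which is impossible for small $\mu$. So $F_\mu$ is stabilizing for small $\mu$.

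Fix such a $\mu>0$. In case (T), formula~(\ref{remu}) shows that the spectrum is at a positive distance from the imaginary axis. This gives exponential stability. In case (R), formulas~(\ref{re0}) and~(\ref{remu}) give $-\re\lambda_n(\mu)\asymp|n|^{\theta-3}$, and~(\ref{power}) applies. $\square$

\medskip
{\em Proof of Theorem~\ref{t2}.} We begin with a construction. Let $\sigma>0$, and let the numbers $d_n=d_{-n}>0$ satisfy
\begin{equation}\label{dn}
\sum\frac{d_n^2}{n^4b_n^2}<\infty.
\end{equation}
Then $F^1\xi=-2\sum d_na_n/b_n$ is a feedback. By~(\ref{lam}), its eigenvalues satisfy $\re\lambda_n\le-d_n$ for $|n|>N$, if $N$ is large. Let $\Pi$ be the projection onto $X^0$ along $X^1$ from Lemma~\ref{l2}(ii). It is a real operator, since $\lambda_{-n}=\bar\lambda_n$.

The finite dimensional pair $(A_{F^1}|_{X^0},\Pi B)$ is controllable. Otherwise, the Hautus test would give a nonzero bounded functional $\ell=\ell\Pi$ with $\ell A_{F^1}=\lambda\ell$ and $\ell B=0$. Then $\ell A=\lambda\ell$, so by~(\ref{modal}) $\ell$ is a multiple of the coordinate $\omega$ or of some $a_n$. These coordinates of $B$ equal $1$ and $b_n\ne0$, a contradiction.

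By the pole placement theorem, there is a real functional $F^2$ on $X^0$ such that $A_{F^1}|_{X^0}+\Pi BF^2$ has its spectrum in $\re\lambda<-\sigma$. Put $F=F^1+F^2\Pi$. The operator $A_F$ is triangular with respect to $X^0\oplus X^1$. Its eigenvalues are the same $\lambda_n$, $|n|>N$, and finitely many points with $\re\lambda<-\sigma$. By Lemma~\ref{l2} applied to $F$, this feedback is stabilizing, and~(\ref{rate}) holds with $\re\lambda_n\le-d_n$.

(a) In case (T), the constant sequence $d_n=2\sigma$ satisfies~(\ref{dn}), by~(\ref{bn}). The construction gives the required feedback.

(b) In case (R), condition~(\ref{dn}) means $\sum d_n^2<\infty$. Assume~(\ref{crit}), and put $m_j=r(2^{j+1})^{-1/2}$ for $j\ge0$. Since $r$ is nonincreasing, $\sum4^{-j}m_j<\infty$. For $n\ge1$, define
$$
d_n^2=\frac1{n^2}+\sum_{j\ge0}4^{1-j}\Bigl(\log^+\frac{m_j}n\Bigr)^2.
$$
We have $\sum_{n\ge1}(\log^+(m_j/n))^2\le\int_0^{m_j}\log^2(m_j/y)\,dy=2m_j$, so $\sum d_n^2<\infty$. If $2^j\le t\le2^{j+1}$, then $d_nt\ge2\log(m_j/n)$, and therefore
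$$
n^{-2}e^{-d_nt}\le m_j^{-2}\le r(t).
$$
Also, $m_j\le C4^j$ implies $r(t)\ge C^{-1}t^{-4}$, so the exponential term in~(\ref{rate}) is $O(r(t))$. The construction thus gives $r_F(t)=O(r(t))$.

Conversely, let $F$ be stabilizing with $r_F(t)=O(r(t))$. Put $d_n=-\re\lambda_n>0$ for $n>N$. By~(\ref{bn}) and~(\ref{lam}), $d_n\le Cn^{-2}|f_n|$. Hence $\sum d_n^2<\infty$, by~(\ref{fn}). Let $\mathcal N(t)$ be the number of indices $n>N$ with $d_n>1/t$. Then
$$
\int_0^\infty\frac{\mathcal N(t)}{t^3}\,dt=\frac12\sum_{n>N}d_n^2<\infty.
$$
At least one index $n\in(N,N+\mathcal N(t)+1]$ has $d_n\le1/t$. So~(\ref{rate}) gives $r_F(t)\ge C^{-1}(1+\mathcal N(t))^{-2}$. It follows that $r(t)^{-1/2}\le C(1+\mathcal N(t))$, which proves~(\ref{crit}).

(c) Extend $S(t)$ to the complexified space. For $n\ge1$, let $\omega_n(t)$ and $a_{nn}(t)$ be the coordinates $\omega$ and $a_n$ of $S(t)E_n$. The $\omega$-coordinate of $S(t)\xi_0$ is a linear functional of $\xi_0$, bounded uniformly in $t$. Hence
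$$
\sum_{n\ge1}|\omega_n(t)|^2\le C,\qquad t\ge0.
$$
By~(\ref{modal}), $\omega_n$ is locally absolutely continuous, $\omega_n(0)=0$, and the control for this solution is $\dot\omega_n$. Integration by parts gives
$$
e^{-i\nu_nt}a_{nn}(t)-1=b_ne^{-i\nu_nt}\omega_n(t)+i\nu_nb_n\int_0^te^{-i\nu_ny}\omega_n(y)\,dy.
$$
In case (R) the sequence $\nu_nb_n$ is bounded. By Minkowski's inequality,
$$
\sum_{n\ge1}|e^{-i\nu_nt}a_{nn}(t)-1|^2\le C_0t^2,\qquad t\ge1,
$$
with a constant $C_0$. Thus, for each $t\ge1$, some $n\le4C_0t^2+1$ has $|a_{nn}(t)|\ge1/2$. For this $n$ we have $\|S(t)E_n\|\ge1/2$, while $\|E_n\|_1\le Cn^2\le Ct^4$. $\square$

\medskip
{\bf Remark 1.} Let us check~(\ref{N}) for the manipulator. By~(\ref{green}) and Lemma~\ref{l1}, $\nu_n^2(x,e_n)=M_n>0$ and $\nu_n^2(1,e_n)=|Q_n|>0$. For the raising motion~(\ref{raise}), this gives
$$
\nu_n^2b_n=-M_n-\gamma\nu_n^{-2}|Q_n|.
$$
So $b_n=0$ only for $\gamma=-\nu_n^2M_n/|Q_n|$. These numbers are negative and tend to $-\infty$. Hence~(\ref{N}) holds whenever $\sin\varphi_R^0\ge0$, and it fails for at most finitely many negative values of $\sin\varphi_R^0$.

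For the turning motion~(\ref{turn}), fix all the data except $R$. Then
$$
\nu_n^2b_n=|Q_n|(R_n-R),\qquad R_n=\frac{(Ke_n,\ x\cos\varphi_R^0-z_0\sin\varphi_R^0)}{|Q_n|}=O(n^{-1}).
$$
Hence~(\ref{N}) holds for every $R>0$ outside a sequence tending to zero.

\medskip
{\bf Remark 2.} For both motions $s=-1$. With $\theta=2$, the modification~(\ref{Fmu}) therefore adds
$$
\mu\int_0^l\frac{\dot\eta(x,t)}{x^2}\,dx
$$
to each angular acceleration prescribed in~\cite{Z}. For a stabilizing feedback and $\xi_0\in D(A)$, the control is continuous and tends to zero, because the solution tends to zero in the graph norm. Other mild solutions are uniform limits of classical ones, and for them $u=\dot\omega$ is understood as a distribution.

\medskip
{\bf Remark 3.} Unlike $F_0$, the feedback $F_\mu$ uses the velocity of the beam. This is unavoidable: no feedback depending only on $\eta,\phi,\omega$ gives exponential stability. Indeed, write such a feedback as $F+\mu\omega$, where $F$ depends only on $\eta$ and $\phi$. Then $f_n$ is imaginary. For imaginary $\lambda$, the components $\eta$ and $\phi$ of $U_n(\lambda)$ are real, so $FU_n(\lambda)$ is real. For $\mu=0$, the roots of~(\ref{char}) are therefore symmetric about the imaginary axis, and uniqueness gives $\re\lambda_n(0)=0$. By~(\ref{der}), $d\lambda_n/d\mu=(1+o(1))b_nu_n/\lambda_n\to0$, uniformly on compact intervals. Hence $\re\lambda_n(\mu)\to0$ as $|n|\to\infty$.

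\section{Conclusions}

For an absolutely continuous density, the feedback of~\cite{Z} has precompact semitrajectories, and it is stabilizing exactly when every mode is actuated. The attainable rates then depend on the behavior of $\psi$ at the clamped end. If the control translates the root of the beam, a small explicit correction gives exponential stability. If it only rotates the root, no Lyapunov stable linear law does better than $t^{-4}$ on classical solutions, and~(\ref{crit}) describes all monotone rates attainable by relatively bounded feedback. These results concern the linearized model and linear control laws. We have not studied nonlinear laws or large values of the gain $\mu$.

\end{document}
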